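# Tchakaloff compression is hard to improve in every fixed dimension d ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tchakaloff's theorem compresses a discrete measure with $\mathbb P_n^d$-determining support, preserving the $\ell^2$ norm on $\mathbb P_n^d$, to a subset whose size is within a factor $2^d$ of the minimum. Fix $d\ge2$ and let $n$ be part of the input. We prove that every smaller constant factor is NP-hard to achieve, even for equal weights, when a relative error $n^{-c}$ is allowed and $c$ is a large constant. For exact compression with arbitrary positive weights, every factor below $2^d-1$ is NP-hard. So is saving a single point on Tchakaloff's bound, even when $(2+\delta)\dim(\mathbb P_n^d)$ points are known to suffice.

*2020 AMS subject classification:* 41A10, 65D32, 68Q17.

*Keywords:* Tchakaloff's theorem, compressed sampling, positive cubature, hardness of approximation.

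## 1 Introduction

This note asks how much an efficient algorithm can gain over the compression method of Sommariva and Vianello [13, 14].

Let $X\subset\mathbb R^d$ be a finite $\mathbb P_n^d$-determining set with positive weights $\boldsymbol\sigma$, and put $D=\dim(\mathbb P_n^d)$, $N=\dim(\mathbb P_{2n}^d)$. For $0\le\varepsilon<1$, an *$\varepsilon$-compression* is a subset $\mathcal A\subset X$ with positive weights $\boldsymbol w$ such that

$$\left|\,\|p\|^2_{\ell^2_{\boldsymbol w}(\mathcal A)}-\|p\|^2_{\ell^2_{\boldsymbol\sigma}(X)}\right|\le\varepsilon\,\|p\|^2_{\ell^2_{\boldsymbol\sigma}(X)},\qquad p\in\mathbb P_n^d. \tag{1}$$

The sampling inequalities of [14] rest on the case $\varepsilon=0$, which means that the moments agree up to degree $2n$. A small positive $\varepsilon$ accounts for the residual left by a numerical solver.

Let $m_\varepsilon$ be the least cardinality of an $\varepsilon$-compression. Since $\mathcal A$ must be determining, Tchakaloff's theorem gives

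$$D\le m_\varepsilon\le m_0\le N<2^dD. \tag{2}$$

An exact compression with at most $N$ points can be found in polynomial time, as a basic feasible solution of a linear program; see [5, 12] for practical methods. One might hope for an algorithm that does better whenever $m_\varepsilon$ is close to $D$.

We show that for fixed $d\ge2$ and small $\delta>0$, it is NP-hard to distinguish between the two cases in each row of the following table (Propositions 1 and 2).

| Tolerance | Input weights | First case | Second case |
|---|---|---|---|
| $\varepsilon=0$ | positive | $m_0\le(1+\delta)D$ | $m_0\ge(2^d-1-\delta)D$ |
| $\varepsilon=0$ | positive | $m_0\le(2+\delta)D$ | $m_0=N$ |
| $\varepsilon=n^{-c}$, $c$ large | all equal to 1 | $m_\varepsilon\le(1+\delta)D$ | $m_\varepsilon\ge(1-\delta)N$ |

Throughout, an input consists of $n$, a $\mathbb P_n^d$-determining set $X\subset\mathbb Q^d$ with $\mathrm{card}(X)>N$, and positive rational weights, written in binary.

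Lower bounds such as those of di Dio and Kummer [7] and Bartel [3] exhibit measures that need many points. They do not address whether a small compression can be found when one exists. For general matrices, sparse solutions of linear systems are hard to find or approximate [1, 11]. Closest to our question, Babecki and Shiroma [2] proved that improving on the dimension bound for positive quadrature on weighted graphs is NP-complete. Their proof realizes arbitrary polytopes by Laplacian eigenvectors, whereas here each column of the moment matrix depends on only $d$ numbers. For univariate Vandermonde systems over finite fields, the reductions in [8, 9] concern a saving of at most logarithmically many columns and involve no positivity. We know of no earlier inapproximability result for (1) in fixed dimension.

We use the symmetric coordinates of the Gaussian cubature formulas of Berens, Schmid and Xu [4]. The source of hardness is the following theorem of Dinur, Guruswami, Khot and Regev [6, Sections 1 and 4]. A *cover* of a hypergraph is a set of vertices meeting every edge.

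**Theorem 1** *For every $0<\beta<1/2$ there is an integer $r\ge3$ such that it is NP-hard to distinguish $r$-uniform hypergraphs on $V$ vertices having a cover of size at most $\beta V$ from those whose covers all have size at least $(1-\beta)V$.*

We call these the *small-cover* and *large-cover* cases. By taking disjoint copies we may assume that $V$ exceeds any given constant. The notation $o(1)$ refers to $V\to\infty$.

## 2 A family of discrete measures

### Symmetric coordinates

Let $e:\mathbb R^d\to\mathbb R^d$ have the elementary symmetric polynomials as its components. The map $p\mapsto P=p\circ e$ is an isomorphism from $\mathbb P_k^d$ onto the space $\mathbb S_k$ of symmetric polynomials of degree at most $k$ in each variable. The fibres of $e$ are the orbits under permutation of coordinates. We may therefore work with symmetric measures and count the orbits in their supports.

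Take real numbers $z_0<\dots<z_{2n}<g$. We call the elements of $Z=\{z_0,\dots,z_{2n}\}$ *nodes*, even or odd according to their index. Let $\omega(x)=\prod_{t\in Z}(x-t)$, and let $\{\ell_t\}$ be the Lagrange basis on $Z$. For $t\in Z$ and $x\notin Z$ put

$$\rho(t)=\ell_t(g),\qquad \rho(x)=-\frac{\omega(g)}{\omega(x)},\qquad k_x(t)=\frac{g-t}{x-t}.$$

Then $\rho(z_i)$ has sign $(-1)^i$ and $k_g\equiv1$. Lagrange's formula reads

$$\rho(x)q(x)+\sum_{t\in Z}\rho(t)k_x(t)q(t)=0,\qquad q\in\mathbb P^1_{2n}. \tag{3}$$

For a tuple $\xi$ we write $\rho(\xi)=\prod_l\rho(\xi_l)$.

A *line* is an unordered $(d-1)$-tuple $J$ of nodes, with repetitions allowed. To each line we shall assign a finite set of *poles* $E_J\subset\mathbb R\setminus Z$. Let $\Omega$ consist of $Z^d$ and all permutations of the tuples $(x,J)$ with $x\in E_J$. All classes of tuples below are understood to be closed under permutations.

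A symmetric function $U$ on $\Omega$ defines the signed measure $\nu_U=\sum_{\xi\in\Omega}\rho(\xi)U(\xi)\delta_\xi$. For $\boldsymbol t\in Z^d$, let $J_l$ be the line obtained by omitting $t_l$, and put

$$SU(\boldsymbol t)=U(\boldsymbol t)-\sum_{l=1}^d\ \sum_{x\in E_{J_l}}U(x,J_l)\,k_x(t_l).$$

By (3), every polynomial $P$ of degree at most $2n$ in each variable satisfies

$$\int P\,d\nu_U=\sum_{\boldsymbol t\in Z^d}\rho(\boldsymbol t)\,SU(\boldsymbol t)\,P(\boldsymbol t). \tag{4}$$

Symmetrizing $P$ does not change the integral. Hence $\nu_W$ and $\nu_F$ agree on $\mathbb S_{2n}$ if and only if $S(W-F)=0$, that is,

$$W(\boldsymbol t)=F(\boldsymbol t)+\sum_{l=1}^dR_{J_l}(t_l)\quad(\boldsymbol t\in Z^d),\qquad R_J=\sum_{x\in E_J}(W-F)(x,J)\,k_x. \tag{5}$$

We call $R_J$ the *profile* of $J$. Given $F$, each choice of the coefficients of the profiles determines one solution $W$ of (5).

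### Encoding a hypergraph

Fix $\beta$ and $r$ as in Theorem 1, and an $r$-uniform hypergraph with vertices $1,\dots,V$. We now choose the poles, the function $F$, and a set of *forbidden* tuples, on which $F$ is zero and $W$ will be required to vanish.

Put $L=V^{d+r}$ and $n=(V+2)L^2$. Divide $z_0,\dots,z_{2n-1}$ into consecutive *runs* $I_{-1},I_0,I_1,\dots,I_V$ of $2L^2$ nodes each. For $v\ge1$, the even nodes and the odd nodes of $I_v$ form the two *blocks* of the vertex $v$. A tuple or a line is *regular* if its entries lie in distinct blocks. The *type* of a set of blocks is the number of its odd blocks. A regular tuple or line has the type of its set of blocks.

The auxiliary nodes introduced below are distinct odd nodes of $I_{-1}\setminus\{z_1\}$. There is room for them, since only $O(V^{d+r-2})$ are needed.

**Links.** For each block $b$, choose auxiliary nodes $y_b$ and $u_b<u_b'$, and let $\hat b=b\cup\{y_b,u_b,u_b'\}$. A line is *transversal* if its entries lie in distinct sets $\hat b$. Give every transversal line the single pole $g$, so that its profile is constant. Forbid the *link tuples*

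$$(t,u,J'),\qquad t\in b\cup\{y_b\},\quad u\in\{u_b,u_b'\},\quad (t,J')\text{ transversal}.$$

For a set $\mathcal J$ of blocks write $y_{\mathcal J}=(y_b)_{b\in\mathcal J}$. If $\mathcal J$ has $d-1$ elements and type $j$, define $h(\mathcal J)$, which depends on $W$, by

$$R_{y_{\mathcal J}}=(-1)^{j+1}h(\mathcal J). \tag{6}$$

**Tests.** A test imposes a linear inequality on $h$. Its data are a set $\mathcal J'$ of $d-2$ blocks, a nonempty set $f$ of blocks of equal parity disjoint from $\mathcal J'$, a threshold $\lambda$, and a direction ($\ge$ or $\le$). Let $j$ be the common type of the sets $\mathcal J'\cup\{b\}$, $b\in f$.

Each test has its own auxiliary node $a$. Its line $J=(a,y_{\mathcal J'})$ receives the poles $x_b$, $b\in f$, where $x_b$ is midway between $y_b$ and the next node. Forbid the tuples $(y_b,J)$, $b\in f$. By partial fractions, the functions

$$\gamma_b(t)=\frac{k_{x_b}(t)}{k_{x_b}(y_b)}\prod_{b'\in f\setminus\{b\}}\frac{(t-y_{b'})(y_b-x_{b'})}{(t-x_{b'})(y_b-y_{b'})},\qquad b\in f,$$

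form a basis of $\mathrm{span}\{k_{x_b}:b\in f\}$, with $\gamma_b(y_{b'})=\delta_{bb'}$. They are positive at $z_0$ and $z_1$, because no node lies between $y_{b'}$ and $x_{b'}$.

Choose $z\in\{z_0,z_1\}$ so that $(-1)^j\rho(z,J)$ is positive for the direction $\ge$ and negative for $\le$. Call $(z,J)$ the *control tuple* of the test, and put

$$\Gamma=\sum_{b\in f}\gamma_b(z),\qquad \bar h=\frac1\Gamma\sum_{b\in f}\gamma_b(z)\,h(\mathcal J'\cup\{b\}),\qquad F(z,J)=(-1)^{j+1}\Gamma\lambda.$$

We use three families of tests. In the first two, $f$ is a single block of $\mathcal J$ and $\mathcal J'=\mathcal J\setminus f$.

* **(T1)** $h(\mathcal J)\ge0$, for every set $\mathcal J$ of $d-1$ blocks.
* **(T2)** $h(\mathcal J)\le2\theta_j$, for every such $\mathcal J$.
* **(T3)** $\bar h\ge\kappa\theta_j$, for every set $f$ formed by the blocks of one parity of the vertices of an edge, and every $\mathcal J'$ disjoint from $f$.

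In Section 3 we impose (T3) for the even parity only, and in Section 4 for both parities. Here $\kappa\in(0,1/2]$ is a lower bound for all the ratios $\gamma_b(z)/\Gamma$, which do not depend on the thresholds, and

$$\theta_0=1,\qquad 0<\theta_1\le\frac{\kappa}{8d},\qquad \theta_j=\frac{\kappa}{8d}\,\theta_{j-1}\quad(j\ge2).$$

**The remaining data.** All other lines have no poles. Let $\Lambda_0\ge1$ bound the absolute values of the coefficients, and of the values on $Z$, of all combinations $\sum_{b\in f}a_b\gamma_b$ with $|a_b|\le1$, in all tests. Put $\Lambda=d(\Lambda_0+3)$. Set $F=0$ on regular tuples of positive type. Wherever $F$ is still undefined on $\Omega$, set $F=\Lambda\,\mathrm{sgn}\,\rho$. This includes all tuples of even nodes.

Suppose that $W$ solves (5) and vanishes on the forbidden tuples. Only two of the lines in a link tuple have poles, so

$$R_{(t,J')}(u)+R_{(u,J')}(t)=0. \tag{7}$$

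Let $J$ be a transversal line with set of blocks $\mathcal J$, and let $\chi(J)$ be $-1$ raised to the number of its entries of the form $u_b$ or $u'_b$. Apply (7) to replace each entry in a block $b$ by $u_b$, and then each $u_b$ or $u_b'$ by $y_b$. This gives

$$R_J=\chi(J)\,R_{y_{\mathcal J}}. \tag{8}$$

Next let $J$ be the line of a test. The only lines with poles in $(y_b,J)$ are $J$ and $y_{\mathcal J'\cup\{b\}}$, and the only one in $(z,J)$ is $J$. Therefore

$$R_J=(-1)^j\sum_{b\in f}h(\mathcal J'\cup\{b\})\,\gamma_b,\qquad W(z,J)=(-1)^j\,\Gamma\,(\bar h-\lambda). \tag{9}$$

Thus $\rho W\ge0$ at the control tuple exactly when the test holds.

Finally, let $\boldsymbol t$ be a regular tuple of type $j$ with set of blocks $\mathcal I$. Then $\rho(\boldsymbol t)$ has sign $(-1)^j$, and (5), (6), (8) give

$$(-1)^j(W-F)(\boldsymbol t)=\sum_{b\in\mathcal I\text{ odd}}h(\mathcal I\setminus\{b\})-\sum_{b\in\mathcal I\text{ even}}h(\mathcal I\setminus\{b\}). \tag{10}$$

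### Sparse and dense solutions

Let $\mathcal M$ be a set of *marked* blocks that meets every set $f$ occurring in (T3). For $\mathcal J$ of type $j$, put $h(\mathcal J)=\theta_j$ if $\mathcal J$ meets $\mathcal M$, and $h(\mathcal J)=0$ otherwise. Define the profiles by (6), (8) and (9), and let $W_{\mathcal M}$ be the resulting solution of (5). We write $W_*$ when all blocks are marked.

**Lemma 1** *The function $W_{\mathcal M}$ vanishes on forbidden tuples and on regular tuples of positive type with no marked block. It is at least $1$ on tuples of even nodes. It satisfies $\rho W_{\mathcal M}\ge0$, except on regular tuples of type $1$ whose only marked block is the odd one, where $W_{\mathcal M}=(d-1)\theta_1$. Moreover, $\rho W_*>0$ on all tuples that are not forbidden.*

**Proof.** Vanishing on forbidden tuples follows from the choice of profiles. All tests hold, and they hold strictly for $W_*$. The profiles have values and coefficients bounded by $\Lambda_0$. Hence $W_{\mathcal M}\,\mathrm{sgn}\,\rho\ge3d$ wherever we set $F=\Lambda\,\mathrm{sgn}\,\rho$.

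It remains to consider (10) for $j\ge1$. If $\mathcal I\setminus\{b\}$ meets $\mathcal M$ for some odd $b\in\mathcal I$, the right side is at least $\theta_{j-1}-d\theta_j>0$. Otherwise either $\mathcal I$ has no marked block and the right side is zero, or $j=1$ and only the odd block is marked. In the last case the right side is $-(d-1)\theta_1$. $\square$

The positive measure to be compressed is $\mu=\nu_{W_*}$.

Only $o(n^d)$ tuples of $\Omega$ are not regular. A regular orbit has $d!$ elements, and $D\sim n^d/d!$. Suppose that a symmetric $W$ vanishes on all regular tuples of positive type with no entry in $k$ prescribed runs. At most $d\cdot2kL^2(2n)^{d-1}$ regular tuples have such an entry, so the number of orbits in the support of $W$ is at most

$$\left(1+d\,2^d\,k/V+o(1)\right)D. \tag{11}$$

The next lemma gives a bound in the opposite direction. It allows errors, for use in Section 4.

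**Lemma 2** *Assume the large-cover case. Let $W$ be symmetric, and suppose that $h$ satisfies the tests up to an error $\zeta=\kappa\theta_{d-1}/(4d)$. Suppose also that (10) holds up to an error $\kappa/4$ for $j\le1$, and $\kappa\theta_{d-1}/4$ for $j\ge2$. Then the support of $W$ has at least $(2^d-1)(1-\beta-o(1))D$ orbits. If (T3) is imposed for both parities, the factor $2^d-1$ can be replaced by $2^d$.*

**Proof.** On regular tuples of type $0$, (T2) gives $W\ge\Lambda-2d-1>0$.

Now fix a pattern of $d$ parities, with $j\ge1$ odd entries. Suppose it has an odd position $l$ and a different position $l'$ of a parity for which (T3) is imposed. Fix distinct blocks in the other $d-2$ positions, forming a set $\mathcal J'$.

Call a vertex *good* if its block $b$ with the parity of position $l'$ either belongs to $\mathcal J'$ or satisfies $h(\mathcal J'\cup\{b\})\ge\kappa\theta_{j-1}-\zeta$. Since $\bar h$ is a weighted mean, (T3) shows that the good vertices form a cover. So at least $(1-\beta)V-d$ blocks $b\notin\mathcal J'$ satisfy this inequality.

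Put such a block in position $l'$, and any other odd block not in $\mathcal J'$ in position $l$. By (10), (T1) and (T2), every resulting tuple satisfies

$$(-1)^jW\ge\kappa\theta_{j-1}-2d\theta_j-d\zeta-\kappa\theta_{j-1}/4\ge\kappa\theta_{j-1}/4>0.$$

The pattern thus contributes at least $(1-\beta-o(1))n^d$ tuples to the support. With (T3) for the even parity, we have dealt with every pattern except the all-odd one. With both parities that pattern is included, because $d\ge2$. Dividing by $d!$ completes the proof. $\square$

## 3 Exact compression

To reach the value $N$ exactly, we append points in sufficiently general position. The deterministic choice below uses polynomials of distinct degrees, in the spirit of the matroid truncation in [10].

**Lemma 3** *Given rational $(X,\boldsymbol\sigma)$ and $k\le N$, one can append $k$ rational points with positive rational weights so that $m_0$ becomes $\min\{N,m_0+k\}$. The time needed is polynomial in $n$ and the size of the data.*

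**Proof.** Let $\psi(x)\in\mathbb R^N$ be the vector of monomials of degree at most $2n$, and let $\alpha=\sum_{x\in X}\sigma_x\psi(x)$. On the curve

$$\xi(t)=\left(t,\ t^{2n+1},\ \dots,\ t^{(2n+1)^{d-1}}\right)$$

these monomials are distinct powers of $t$, with exponents below $(2n+1)^d$. Put $\psi_i=\psi(\xi(i\tau))$ for $1\le i\le k$, where $\tau$ is a large integer. We claim that the following can be arranged.

(∗) If $\mathcal S$ is an independent subfamily of the vectors $\psi(x)$, $x\in X$, and $\alpha$, and if $|\mathcal S|+|I|\le N$, then $\mathcal S$ together with $(\psi_i)_{i\in I}$ is independent.

Indeed, identify the annihilator of $\mathcal S$ with a space of polynomials in $t$. By elimination and Cramer's rule, it contains $|I|$ integer polynomials $q_l$ of distinct degrees $d_l$, with coefficients of polynomial bit length. Consider $\det(q_l(i\tau))_{i\in I,\,l}$ as a polynomial in $\tau$. Its leading coefficient is a nonzero multiple of the generalized Vandermonde determinant $\det(i^{d_l})\ne0$. Its coefficients are integers of polynomial bit length, uniformly in $\mathcal S$ and $I$. By Cauchy's root bound, a single $\tau$ of polynomial bit length makes all these determinants nonzero and keeps the new points outside $X$. This proves (∗).

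Give the $i$-th new point the weight $H^i$, so that the moment vector becomes $\alpha'=\alpha+\sum_iH^i\psi_i$. Consider a subspace spanned by some of the vectors $\psi(x)$ and $\psi_i$. If it misses some $\psi_i$, it has an integer normal vector $q$ of polynomial bit length with $q\cdot\psi_i\ne0$. Then $q\cdot\alpha'$ is a nonzero polynomial in $H$. Hence, for a single large integer $H$ of polynomial bit length, every such subspace containing $\alpha'$ contains all the $\psi_i$.

Take a smallest exact compression of the new measure, and suppose that it has fewer than $N$ points. Its vectors are independent, by Carathéodory's elimination. Let $\mathcal S$ be the old vectors among them, and $I$ the indices of the new ones. Their span contains every $\psi_i$, so (∗) forces $I=\{1,\dots,k\}$. The span then contains $\alpha$, and (∗) forces $\alpha\in\mathrm{span}\,\mathcal S$. By uniqueness of coordinates, the positive weights on $\mathcal S$ represent $\alpha$. Thus $|\mathcal S|\ge m_0$.

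This proves the lower bound. The upper bound follows from (2) and by appending the new points to a smallest compression of the old measure. $\square$

**Proposition 1** *Fix $d\ge2$ and $0<\delta<1/2$. For inputs with arbitrary positive rational weights, it is NP-hard to distinguish*

*(a) $m_0\le(1+\delta)D$ from $m_0\ge(2^d-1-\delta)D$;*

*(b) $m_0\le(2+\delta)D$ from $m_0=N$.*

**Proof.** Use Section 2 with $z_i=i$, $g=2n+1$, and (T3) for the even parity only. Take $\kappa$ and $\theta_1$ as large, and $\Lambda_0$ as small, as allowed. Let $(X,\boldsymbol\sigma)$ be the image of $\mu$ under $e$. These data are rational and computable in time polynomial in $V$.

The set $X$ is determining, since it contains the image of the tensor grid of the $n+1$ even nodes. Also $\mathrm{card}(X)\ge N-o(D)$, since $Z^d$ has $N$ orbits and no regular tuple is forbidden. Exact compressions correspond to solutions $W$ of (5) that satisfy $\rho W\ge0$ and vanish on the forbidden tuples.

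In the small-cover case, mark the even blocks of a cover of size at most $\beta V$. The exception in Lemma 1 does not occur, so (11) gives

$$m_0\le(1+d2^d\beta+o(1))D.$$

In the large-cover case, (9), (10) and Lemma 2 give

$$m_0\ge(2^d-1)(1-\beta-o(1))D.$$

Now apply Lemma 3, with $k=\lceil\beta D\rceil$ for (a) and $k=\lceil(1+2^d\beta)D\rceil$ for (b). In both cases the enlarged set has more than $N$ points. With the second choice, the large-cover case has $m_0+k\ge(2^d+\beta-o(1))D>N$. Both assertions follow when $\beta$ is small in terms of $d$ and $\delta$. $\square$

## 4 Compression with a small residual

The factor $2^d$ requires (T3) for both parities. The sparse solution of Lemma 1 then has negative masses at some tuples of type $1$. We remove them with localized corrections, whose tails fall below the tolerance.

Let $K=e([-1,1]^d)$.

**Proposition 2** *Fix $d\ge2$ and $0<\delta<1/2$, let $c$ be a sufficiently large fixed integer, and put $\varepsilon=n^{-c}$. For inputs with $\boldsymbol\sigma=(1,\dots,1)$, it is NP-hard to distinguish*

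$$m_\varepsilon\le(1+\delta)D\qquad\text{from}\qquad m_\varepsilon\ge(1-\delta)N.$$

*This remains true for sets $X\subset K$ satisfying the mesh inequality $\|p\|_{L^\infty(K)}\le O(\log^dn)\,\|p\|_{\ell^\infty(X)}$ for all $p\in\mathbb P_n^d$.*

**Proof.** *Step 1: the measure.* Use Section 2 with (T3) for both parities and

$$z_i=-\cos\frac{i\pi}{2n+1},\qquad g=1.$$

The barycentric weights of the Chebyshev–Lobatto points give $\rho(z_0)=1$ and $\rho(z_i)=2(-1)^i$ for $i\ge1$. The gaps in $Z\cup\{g\}$ have lengths between $2/(2n+1)^2$ and $\pi/(2n+1)$.

Let $s$ be a fixed even integer and let $0<\eta\le1$, both to be chosen later. Cut each run $I_v$, $v\ge1$, into $L$ *segments* of $2L$ consecutive nodes. In the first gap of every segment place $s$ points dividing it into equal parts. Let $E$ be the set of all these points. Then $|E|=sVL=o(n)$. Every segment starts at an even node, so $\omega>0$ and $\rho<0$ on $E$.

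Call the regular lines of type $0$ *special*. Enlarge their pole sets to $\{g\}\cup E$, and put $F(x,J)=-\eta$ for $x\in E$ and special $J$. We keep the profiles that define $W_{\mathcal M}$, so $W_{\mathcal M}=-\eta$ on the new tuples. Lemmas 1 and 2 and the bound (11) remain valid. Let $\mu=\nu_{W_*}$ and $\|P\|_\mu^2=\int P^2d\mu$. We write $\|\cdot\|_\infty$ for the maximum norm on the cube.

Below, $C$ denotes constants **depending only on $d$ and $r$**, while $V$ is taken large in terms of all fixed parameters, including $s$ and $c$. Distinct nodes and poles are then at least $n^{-3}$ apart. So we can take $\kappa=n^{-C}$ and $\Lambda_0=n^C$, and every test has $n^{-C}\le\Gamma\le n^C$. By (3) with $q=1$, we have $|\rho|\le n^C$ at all poles. Hence $\mu$ has mass at most $n^C$.

*Step 2: comparison of norms.* For $q\in\mathbb P_n^1$, formula (3) at $x=g$, applied to $q^2$, shows that the sum of $|\rho|q^2$ over the odd nodes is at most its sum over the even nodes. Apply this in each variable and use Lemma 1 to get

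$$\sum_{Z^d}|\rho|P^2\le2^d\|P\|_\mu^2,\qquad P\in\mathbb S_n. \tag{12}$$

The set $Z_0$ of even nodes comes from $2n+1$ equally spaced angles. The classical bound for trigonometric interpolation therefore gives

$$\|P\|_\infty\le O(\log^dn)\max_{Z_0^d}|P|\le O(\log^dn)\,\|P\|_\mu,\qquad P\in\mathbb S_n. \tag{13}$$

We also claim that, for symmetric $U$,

$$\left|\int P^2d\nu_U\right|\le2\varepsilon\|P\|_\mu^2\ \text{ for all }P\in\mathbb S_n\quad\Longrightarrow\quad\max_{Z^d}|SU|\le n^C\varepsilon. \tag{14}$$

By polarization, the hypothesis gives $|\int P_1P_2\,d\nu_U|\le n^C\varepsilon\|P_1\|_\infty\|P_2\|_\infty$ for $P_1,P_2\in\mathbb S_n$. Fix $\boldsymbol t\in Z^d$, and choose a set $Z'$ of $d+1$ even and $d$ odd nodes containing its entries. The polynomials

$$A(x)=2^n\prod_{t\in Z\setminus Z'\text{ even}}(x-t),\qquad B(x)=2^n\prod_{t\in Z\setminus Z'\text{ odd}}(x-t)$$

have degree $n-d$. They arise from $T_{n+1}+T_n$ and $T_{n+1}-T_n$, where $T_k$ is the Chebyshev polynomial, by removing $d+1$ linear factors with roots in $[-1,1]$. By Markov's inequality and the mean value theorem, each removal multiplies the maximum norm by at most $(n+1)^2$. So $|A|,|B|\le n^C$ on $[-1,1]$.

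The same factorization gives $\omega(1)=4^{-n}(4n+2)$. Hence $|\omega'(t)|=\omega(1)/(|\rho(t)|(1-t))\ge4^{-n}$ on $Z$. It follows that $\ell_{t_l}=ABq_l$, where $q_l$ has degree $2d$ and coefficients $O(1)$.

The symmetrization of $\prod_lq_l(\xi_l)$ is a polynomial of degree at most $2d$ in $e_1,\dots,e_d$, with coefficients $O(1)$. Split each of its monomials into two factors of degree at most $d$. Multiply one by $\prod_lA(\xi_l)$ and the other by $\prod_lB(\xi_l)$. This writes the symmetrization of $\prod_l\ell_{t_l}(\xi_l)$ as a sum of $O(1)$ products $P_1P_2$, with $P_i\in\mathbb S_n$ and $\|P_i\|_\infty\le n^C$. Its integral is $\rho(\boldsymbol t)SU(\boldsymbol t)$ by (4), which proves (14).

*Step 3: the large-cover case.* Let $W$ be symmetric and zero on the forbidden tuples, with $\rho W\ge0$ and

$$\left|\int P^2d\nu_W-\|P\|_\mu^2\right|\le2\varepsilon\|P\|_\mu^2,\qquad P\in\mathbb S_n. \tag{15}$$

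By (14) with $U=W-F$, equation (5) holds up to an error $n^C\varepsilon$. So do (7) and (9), since the tuples of a test contain no special line. The tests therefore hold up to $n^C\varepsilon$. For a transversal line that is not special, the replacements leading to (8) never pass through a special line. Thus (8) also holds for it up to $n^C\varepsilon$.

Let $J$ be special, with set of blocks $\mathcal J$, and take $b\in\mathcal J$. By (7) and the preceding remark, both $R_J(u_b)$ and $R_J(u_b')$ are within $n^C\varepsilon$ of $R_{y_{\mathcal J}}$. Write $Y_x=(W-F)(x,J)$. On subtracting, the constant term $Y_gk_g$ cancels and we obtain

$$\left|\sum_{x\in E}Y_x\,\frac{(g-x)(u_b'-u_b)}{(x-u_b)(x-u_b')}\right|\le n^C\varepsilon.$$

All the fractions lie in $[n^{-C},n^C]$, and $\rho W\ge0$ gives $Y_x\le\eta$ for $x\in E$. Hence $|Y_x|\le n^C(\eta+\varepsilon)$ on $E$. Consequently (8) holds for $J$, at every node, up to $n^C(\eta+\varepsilon)$.

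A regular tuple of type at least $2$ contains no special line. The error in (10) is thus at most $n^C\varepsilon$ for $j\ge2$, and at most $n^C(\eta+\varepsilon)$ for $j\le1$. Since $\theta_{d-1}\ge n^{-C}\theta_1$, there is an integer $C_1=C_1(d,r)$ such that Lemma 2 applies with

$$\eta=n^{-C_1},\qquad\theta_1=n^{C_1}\varepsilon.$$

We make these choices, and take $c$ large enough that $\theta_1\le\kappa/(8d)$. The support of $W$ then has at least $2^d(1-\beta-o(1))D$ orbits.

*Step 4: the small-cover case.* Put $s=4(C_1+5)$. Fix a cover of size at most $\beta V$, and mark both blocks of each of its vertices. Call a run *far* if it is neither equal nor adjacent to the run of a vertex of the cover. At most $3\beta V$ runs are not far, and $I_{-1}$ is far.

For a segment $G$ with poles $x_1,\dots,x_s$, let

$$\phi_G(t)=n^3(g-t)\prod_{i=1}^s\frac{\pi L/n}{x_i-t}\ \in\ \mathrm{span}\{k_{x_1},\dots,k_{x_s}\}.$$

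This function is positive on $Z$ because $s$ is even. It is at least $1$ on $G$, whose diameter is at most $\pi L/n$. If a whole run separates $t$ from $G$, then $|x_i-t|\ge2/(V+2)^2$. Each factor of the product then has modulus at most $\pi(V+2)/(2L)\le n^{-1/4}$.

Let $\phi$ be the sum of the $\phi_G$ over all segments in the runs of the cover. Then

$$\phi\ge0\text{ on }Z,\qquad\phi\ge1\text{ on marked blocks},\qquad\phi\le n^{4-s/4}=n^{-C_1-1}\text{ on far runs}. \tag{16}$$

The coefficients of $\phi$ and its values on $Z$ are bounded by $n^{Cs}$. Take $c$ so large that $d\theta_1n^{Cs}\le\eta$.

Starting from $W_{\mathcal M}$, subtract $d\theta_1\phi$ from the profile of every special line. Let $W'$ be the resulting solution of (5). The only changes are the following.

* At $(x,J)$ with $x\in E$, the value $-\eta$ changes by at most $\eta$.
* At tuples of $Z^d$ where we set $F=\Lambda\,\mathrm{sgn}\,\rho$, the value changes by at most $d$, and so keeps its sign.
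* At a regular tuple of type $1$ with odd entry $t$, the value decreases by $d\theta_1\phi(t)$. By (16), this removes the exception in Lemma 1.
* At a link tuple $(u,J)$ with $J$ special, the value becomes $-d\theta_1\phi(u)$.

Define $W''$ from $W'$ by setting it to zero on the link tuples, and on the regular tuples of type $1$ with all entries in far runs. Then $\rho W''\ge0$, and $W''$ vanishes on the forbidden tuples. By (11), its support has at most $(1+3d2^d\beta+o(1))D$ orbits.

The difference $W''-W'$ is supported on $Z^d$, and by (16) it is bounded by $d\theta_1n^{-C_1-1}=d\varepsilon/n$. Hence (12) gives

$$\left|\int P^2d\nu_{W''}-\|P\|_\mu^2\right|\le\frac\varepsilon2\,\|P\|_\mu^2,\qquad P\in\mathbb S_n. \tag{17}$$

*Step 5: rational points and unit weights.* Let $Q$ be a large fixed power of $n$. Choose a representative $\xi$ of each orbit in the support of $\mu$, and let $\mu_\xi$ be the mass of that orbit. Choose a positive integer $M_\xi$ with $|M_\xi-Q\mu_\xi|\le2$, and a cluster of $M_\xi$ rational points of the cube within distance $1/Q$ of $\xi$. We take all the chosen points in distinct orbits, and let $X\subset K$ be the set of their images under $e$.

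This takes polynomial time, because all the data are explicit and can be evaluated to polynomially many digits. Also $\mathrm{card}(X)>N$ when $Q$ is large.

By (13) and Markov's inequality, $P^2$ has maximum and Lipschitz constant at most $n^C\|P\|_\mu^2$ on the cube. For $Q$ large, each of the following operations therefore changes the integral of $P^2$ by at most $(\varepsilon/10)\|P\|_\mu^2$:

* replacing $\mu$ by $Q^{-1}$ times the counting measure of the chosen points;
* moving, by at most $1/Q$, the atoms of a positive measure of mass at most $3\mu(\Omega)$.

In the small-cover case, move the mass of each orbit of $\nu_{W''}$ to one point of its cluster, and multiply by $Q$. By (17) this gives an $\varepsilon$-compression of $X$, so

$$m_\varepsilon\le(1+3d2^d\beta+o(1))D.$$

In the large-cover case, take any $\varepsilon$-compression of $X$ and divide its weights by $Q$. Its mass is at most $3\mu(\Omega)$, by (1) with $p=1$. Move each point back to its representative and symmetrize. The result is a function $W$ as in Step 3, with no more orbits than the compression had points. Hence

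$$m_\varepsilon\ge2^d(1-\beta-o(1))D\ge(1-\beta-o(1))N.$$

The gap follows for $\beta$ small. The mesh inequality follows from (13) and Markov's inequality, since every orbit in $Z_0^d$ has a chosen point within distance $1/Q$. $\square$

**Corollary 1** *Fix $d\ge2$ and assume $\mathrm P\ne\mathrm{NP}$.*

*(i) For every $\lambda<2^d$ and every sufficiently large integer $c$, no polynomial-time algorithm always returns an $n^{-c}$-compression with at most $\lambda$ times the minimum number of points, even for unit weights. Tchakaloff compression achieves the factor $2^d$.*

*(ii) For $\lambda<2^d-1$, no polynomial-time algorithm always returns an exact compression with at most $\lambda m_0$ points.*

*(iii) For $0<\delta<1/2$, no polynomial-time algorithm returns an exact compression with fewer than $N$ points on all inputs with $m_0\le(2+\delta)D<N$.*

**Proof.** For (i) and (ii), take $\delta$ small in Propositions 2 and 1(a). The size of the output would then distinguish the two cases, since $N/D\to2^d$. For (iii), run the algorithm within its time bound and check by linear programming whether its output supports an exact compression with fewer than $N$ points. This would decide the problem in Proposition 1(b). $\square$

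In the plane, for example, Tchakaloff compression uses at most about $2n^2$ points, and every compression needs at least about $n^2/2$. At tolerance $n^{-c}$ it is NP-hard to tell which of these two values is close to the truth, even for the unweighted weakly admissible meshes considered in [14]. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time replacement for the nonnegative least-squares step of [13] has a better worst-case ratio at that tolerance.

Our results concern the norm condition (1), with points chosen from $X$. They do not cover $d=1$ or a tolerance independent of $n$. For $\varepsilon=0$ they leave the best polynomial-time ratio between $2^d-1$ and $2^d$.

## References

[1] E. Amaldi and V. Kann, On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems, Theoret. Comput. Sci. 209 (1998), 237–260.

[2] C. Babecki and D. Shiroma, Eigenpolytope universality and graphical designs, arXiv:2209.06349.

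[3] F. Bartel, Required number of points in $L_2$ Marcinkiewicz–Zygmund inequalities, arXiv:2608.25886.

[4] H. Berens, H.J. Schmid and Y. Xu, Multivariate Gaussian cubature formulae, Arch. Math. 64 (1995), 26–32.

[5] F. Bělík, J. Chan and A. Narayan, Efficient and robust Carathéodory–Steinitz pruning of positive discrete measures, arXiv:2510.14916.

[6] I. Dinur, V. Guruswami, S. Khot and O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM J. Comput. 34 (2005), 1129–1146; section numbers refer to arXiv:cs/0304026.

[7] P.J. di Dio and M. Kummer, The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions, Math. Ann. 380 (2021), 267–291.

[8] V. Gandikota, B. Ghazi and E. Grigorescu, NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem, SIAM J. Comput. 47 (2018), 1547–1584.

[9] V. Guruswami and A. Vardy, Maximum-likelihood decoding of Reed–Solomon codes is NP-hard, IEEE Trans. Inform. Theory 51 (2005), 2249–2256.

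[10] D. Lokshtanov, P. Misra, F. Panolan and S. Saurabh, Deterministic truncation of linear matroids, ACM Trans. Algorithms 14 (2018), Art. 14.

[11] B.K. Natarajan, Sparse approximate solutions to linear systems, SIAM J. Comput. 24 (1995), 227–234.

[12] F. Piazzon, A. Sommariva and M. Vianello, Caratheodory–Tchakaloff subsampling, arXiv:1611.02065.

[13] A. Sommariva and M. Vianello, Compression of multivariate discrete measures and applications, Numer. Funct. Anal. Optim. 36 (2015), 1198–1223.

[14] M. Vianello, Compressed sampling inequalities by Tchakaloff's theorem, Math. Inequal. Appl. 19 (2016), 395–400.
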